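# Information Design in Competitive Resource Allocation: A Sharp Bound on Truthful Signaling in Tullock Contests

Claude

*Autonomous unpublished manuscript*

**Abstract.** A coordinator who cannot control its subordinates may still control what they know. We study this form of influence in Tullock lottery contests with linear costs. Two or more subordinates share an uncertain valuation and face any number of opponents with known valuations. The coordinator commits to a signaling scheme, and all players update correctly. We determine the supremum of the team's winning probability over all schemes and all priors with a given mean. It equals the winning probability of a first mover with an explicit budget, namely the total effort of the optimally biased contest among the subordinates. Every sufficiently skewed prior admits a scheme that sends one bit to the opponents and is nearly optimal in all of its equilibria. At equal mean valuation, the supremum strictly exceeds the winning probability under optimally misreported valuations, unless the latter is already one. The ratio between the two is unbounded.

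## I. Introduction

Organizations often compete through agents who spend their own resources. An agency that wants one of its laboratories to win a research race cannot dictate how hard each laboratory works. It may, however, know more than they do about what winning is worth. The Tullock contest [1], in which winning probabilities are proportional to bids, is a standard setting in which to measure this advantage.

Díaz-García, Paarporn and Marden [2] study a coordinator who influences a subset of the players by reporting valuations to them. They show that the optimal reports are proportional to the square roots of the players' costs. In their model the reports are taken at face value. We consider subordinates who know how their messages are generated and draw the correct inferences. How much can a coordinator gain from information when nobody is deceived?

This is a question of information design [3], [4]. In contests, earlier work treats persuasion with one-sided private information [5], common values under specified information structures [6], [7], two-player all-pay auctions [8], and the combination of disclosure with bias for two players [9]. Recent papers compare disclosure policies in team contests [10], [11] and study private signals under a different contest technology [12]. We know of no earlier sharp bound over all private signaling schemes for a team in an asymmetric multi-player Tullock contest. Our analysis draws on three other lines of work. The constant in our bound is the optimal effort in a biased lottery, found by Franke et al. [13] and expressed through winning probabilities by Fu and Wu [14]. Addressing all receivers in the good state and only some in the bad state is familiar from private persuasion with binary actions [15]. Couplings with a constant sum are the subject of joint mixability [16], which has been applied to Blotto games [17].

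We first bound the team's winning probability under every prior, scheme and equilibrium. Our main result is that this bound is sharp for all costs, all teams of at least two players and any number of opponents. It is approached whenever the prior becomes skewed, meaning that rare realizations carry almost all of its mean. The scheme must make the subordinates compete in fixed proportions when the prize is valuable, yet supply a constant total bid when it is not. We reconcile these requirements through a recursive coupling. The same construction identifies every distribution of the team's total bid that information can approximate. We do not determine the optimum for each fixed prior.

## II. Multi-player Tullock Contest with an Uncertain Valuation

The players are $\mathcal N=\{1,\dots,n\}$. The subordinates are $\mathcal K=\{1,\dots,k\}$, where $2\le k<n$, and the others are opponents. Player $i$ bids $x_i\ge0$ at per-unit cost $c_i>0$. We label the subordinates so that $c_1\le\dots\le c_k$, and write

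$$T=\sum_{i\in\mathcal N}x_i,\qquad s_i=\frac{x_i}{T},\qquad X=\sum_{i\in\mathcal K}x_i,\qquad S=\sum_{i\in\mathcal K}s_i,$$

with $s_i=0$ if $T=0$. Utilities are

$$U_i=V_is_i-c_ix_i. \tag{1}$$

Each opponent has a known valuation $V_j=v_j>0$, and we set $w_j=c_j/v_j$. The subordinates have a common random valuation $V_i=V>0$ with finite mean $\bar v$. Valuations that are different fixed multiples of $V$ are covered by rescaling the costs.

A *signaling scheme* is a commonly known rule for drawing messages $(t_i)_{i\in\mathcal N}$ given $V$. It is *finite* if it uses finitely many messages. Player $i$ observes only $t_i$. In an *equilibrium*, each bid $x_i(t_i)$ maximizes $\mathbb E[U_i\mid t_i]$ given the others' strategies. Best responses are unique by strict concavity, so mixed strategies add nothing. We write $\mathbb E[Y;A]$ for $\mathbb E[Y\mathbf 1_A]$.

### A. Equilibrium Characterization

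We begin with the standard first-order conditions. General existence results appear in [18].

**Lemma 1.** *A strategy profile is an equilibrium if and only if, almost surely, $T>0$ and*

$$\mathbb E\left[V_i\,\frac{1-s_i}{T}\,\Big|\,t_i\right]\le c_i,\quad\text{with equality if }x_i>0, \tag{2}$$

*for all $i$. In particular,*

$$c_i\,\mathbb E[x_i]=\mathbb E[V_is_i(1-s_i)], \tag{3}$$

$$\mathbb E[V/T]\le c_1+c_2. \tag{4}$$

*Every finite scheme has an equilibrium.*

As a benchmark, suppose that the team could commit publicly to a total bid $z>0$. By Equation (2), each opponent would bid $T[1-w_jT]^+$, as in [2, Lemma 1]. The total $T$ would therefore be the unique solution $\alpha(z)$ of

$$\alpha\Big(1-\sum_{j\notin\mathcal K}[1-w_j\alpha]^+\Big)=z. \tag{5}$$

The team would win with probability

$$\Phi(z)=z/\alpha(z).$$

With $\Phi(0)=0$, this function is continuous, and it increases strictly until it reaches one.

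**Lemma 2.** *Under any scheme and any bids of the subordinates with $\mathbb E[X]\le z$, if the opponents play best responses, then $\mathbb E[S]\le\Phi(z)$.*

Lemma 2 allows the team's bid to be random and the opponents to have arbitrary, unequal information about it. Neither possibility improves on a public commitment with the same mean.

## III. Multi-player Tullock Contest with an Informed Coordinator

We now introduce a coordinator who commits to the scheme before $V$ is realized. As in [2], its utility is $v_{\mathcal K}S$ for a constant $v_{\mathcal K}>0$. It therefore maximizes the winning probability $\mathbb E[S]$. It makes no transfers and cannot alter the lottery.

Define

$$f(s)=\sum_{i\in\mathcal K}\frac{s_i(1-s_i)}{c_i},\qquad B=\max\Big\{f(s):s\ge0,\ \sum_{i\in\mathcal K}s_i\le1\Big\},\qquad M=\bar vB. \tag{6}$$

The function $f$ is strictly concave. Its unique maximizer in Equation (6) is

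$$q_i=\tfrac12[1-\lambda c_i]^+,\qquad\text{where }\lambda\ge0\text{ solves }\sum_{i\in\mathcal K}q_i=1.$$

For two subordinates, $B=(1/c_1+1/c_2)/4$. In general, $M$ is the largest total bid obtainable by biasing a lottery among the subordinates alone, with prize $\bar v$ [13], [14].

**Theorem 1.** *For every prior with mean $\bar v$, every scheme and every equilibrium,*

$$\mathbb E[X]\le M\qquad\text{and}\qquad\mathbb E[S]\le\Phi(M).$$

To state when this bound is approached, let

$$\delta(V)=\mathbb E\big[\min\{V/\bar v,\,1\}\big].$$

A small value of $\delta(V)$ means that the prize is usually worth little and occasionally worth a great deal. For example, $\delta(V)\to0$ for lognormal priors with fixed mean and growing variance. Throughout, the costs, the opponents' valuations and $\bar v$ are held fixed.

### A. Information Design Against a Single Opponent

Suppose there is one opponent, with relative cost $w$. Equation (5) gives

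$$\Phi(M)=\min\{1,\sqrt{w\bar vB}\}. \tag{7}$$

**Theorem 2.** *Suppose there is one opponent. For every $\varepsilon>0$ there is $\delta_0>0$ with the following property. Every prior with mean $\bar v$ and $\delta(V)\le\delta_0$ admits a finite scheme that sends nothing to the opponent and has an equilibrium satisfying*

$$\mathbb E[S]\ge\Phi(M)-\varepsilon\qquad\text{and}\qquad\mathbb E[VS]\ge\bar v-\varepsilon. \tag{8}$$

*If $k=2$, or if all subordinates have the same cost, every equilibrium of the scheme satisfies (8).*

In this scheme the team bids heavily with probability close to $\Phi(M)$ and bids almost nothing otherwise. The opponent cannot tell which case has occurred, and it responds with a very small bid.

### B. Information Design for Arbitrarily Large Contests

Several opponents compete with each other even when the team is absent, so the preceding argument no longer applies. One public bit is enough to overcome this.

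**Theorem 3.** *Consider any number of opponents. For every $\varepsilon>0$ there is $\delta_0>0$ with the following property. Every prior with mean $\bar v$ and $\delta(V)\le\delta_0$ admits a finite scheme in which the opponents receive one common bit and every equilibrium satisfies (8). Consequently,*

$$\sup\ \mathbb E[S]=\Phi(\bar vB), \tag{9}$$

*where the supremum ranges over priors with mean $\bar v$, schemes and equilibria.*

*Conversely, suppose at least two opponents satisfy $w_j\alpha(M)<1$. Then $\delta(V)\to0$ along every sequence that approaches the supremum.*

Thus the design problem reduces to two scalar equations, one for $\lambda$ and one for $\alpha$.

**Remark 1.** The bound $\mathbb E[VS]\le\bar v$ always holds. By (8), the same schemes are therefore nearly optimal for a coordinator who values the prize at $v_{\mathcal K}+\beta V$, for any fixed $\beta\ge0$.

The scheme separates the states that determine incentives from those that determine the winning probability. When $V$ is large, the opponents are persuaded to abstain. All subordinates then receive the same random number $\theta$ and bid approximately $q_i\theta$. When $V$ is small, they receive different numbers, and some are told to stay out. Cheaper subordinates are called more often in these states, so the same message means less to them. This acts as the optimal handicap.

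The frequencies of these calls are forced by Equation (2), while the bids in the low-value states should have a constant sum. The next lemma shows that the law of $\theta$ can always be chosen to meet both requirements.

**Lemma 3.** *Let $r_i\in[0,1]$ and $\pi_i\in(0,1]$ for $i\in\mathcal K$, with $r_1=\pi_1=1$. There are a law $\mu$ on $[0,1]$ and jointly distributed variables $(\xi_i,\theta_i)_{i\in\mathcal K}$ such that*

- *for each $i$, the variables $\xi_i\sim\mathrm{Bernoulli}(\pi_i)$ and $\theta_i\sim\mu$ are independent of each other;*
- *$\sum_{i\in\mathcal K}r_i\xi_i\theta_i=1$ almost surely.*

Rescaling the messages gives control over the entire distribution of the team's bid.

**Theorem 4.** *A law on $[0,\infty)$ is a weak limit of equilibrium laws of $X$, over schemes and priors with mean $\bar v$, if and only if its mean is at most $M$.*

In this limiting sense, the coordinator has the strategy set of a General Lotto player [19] with budget $M$: it may choose any random total bid within an expected budget.

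### C. Comparison with Valuation Design

In the design problem solved in [2], the coordinator chooses deterministic valuations $(v_i)_{i\in\mathcal K}$ subject to $\sum_{i\in\mathcal K}v_ix_i=v_{\mathcal K}X$ at the resulting equilibrium. We compare the two models at equal mean valuation, $\bar v=v_{\mathcal K}$. We also compare with schemes that send one message to the whole team. For this purpose, let

$$B_0=\max\Big\{f(s):s_i=[1-c_i/\gamma]^+\text{ for some }\gamma\ge c_1,\ \sum_{i\in\mathcal K}s_i\le1\Big\}.$$

**Theorem 5.**

1. *If $\bar v=v_{\mathcal K}$, every feasible valuation design has $S\le\Phi(M)$, with strict inequality unless $S=1$. Against one opponent, it also has $S\le w\bar v/c_1$.*
2. *If all subordinates receive the same message, every equilibrium has $\mathbb E[S]\le\Phi(\bar vB_0)$. Moreover, $B_0<B$ unless all subordinates with $q_i>0$ have the same cost.*

Against a strong opponent, valuation design gives a winning probability of order at most $w$, while Equation (7) is of order $\sqrt w$. Their ratio is unbounded as $w\to0$. This gain relies on the uncertainty: the team collects almost all of the expected value of the prize even when it seldom wins.

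The numerical example in [2] has subordinate costs $3$ and $10$, with $w=9$ and $\bar v=1$. Here $B=13/120$ and $B_0=1/12$, which gives the following values.

| Instrument | Winning probability |
|---|---|
| Known valuation, no intervention | $0.818$ |
| One message for the whole team, any prior | at most $\sqrt{3/4}\approx0.866$ |
| Optimal valuation design [2] | $0.911$ |
| Private messages, supremum over priors | $\sqrt{39/40}\approx0.987$ |

In this example, truthful signaling can outperform valuation design only if the subordinates receive different messages.

## IV. Conclusion

We have determined the most that a committed coordinator can obtain from information in a Tullock lottery contest, given the mean of its subordinates' common valuation. The answer is the winning probability of a first mover with budget $\bar vB$. For sufficiently skewed priors, private messages and one bit to the opponents approach this value in every equilibrium. Open problems include the exact optimum for a fixed prior, the optimum against several opponents who can be told nothing, and competition between informed coordinators.

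## Appendix

### A. Proof of Lemma 1

Fix $t_i$ and let $Y=T-x_i$. Expected utility is concave in the player's own bid $b$. For $b>0$, dominated convergence gives the derivative

$$\mathbb E[V_iY/(b+Y)^2\mid t_i]-c_i.$$

At $b=0$, monotone convergence gives the right derivative $\mathbb E[V_i/Y\mid t_i]-c_i$. This is infinite if $Y=0$ has positive conditional probability. The characterization follows.

Multiplying (2) by $x_i$ and averaging gives (3). Averaging (2) for players 1 and 2 and adding gives (4), because $(1-s_1)+(1-s_2)\ge1$. Note that (4) requires best responses only from these two players.

For existence, replace $T$ by $T+\eta$ in the denominators, where $\eta>0$. Restrict each bid to $[0,\,1+\mathbb E[V_i\mid t_i]/c_i]$; the upper endpoint is never optimal. For a finite scheme, the resulting game is compact, continuous and concave, so it has a pure equilibrium.

The argument for (4) gives $\mathbb E[V/(T+\eta)]\le c_1+c_2$. Since $V>0$, the quantity $T+\eta$ stays bounded away from zero on every message profile of positive probability. Any limit point as $\eta\to0$ therefore satisfies (2). The same argument gives an equilibrium when the opponents' bids are capped. ∎

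### B. Proof of Lemma 2

The case $z=0$ is immediate. Otherwise, write

$$\alpha=\alpha(z),\quad\phi=\Phi(z),\quad\sigma=\mathbb E[S],\quad\tau=\mathbb E[T]/\alpha,\quad p_j=[1-w_j\alpha]^+.$$

Then $\sum_{j\notin\mathcal K}p_j=1-\phi$ and $\mathbb E[X]\le\alpha\phi$. We may assume $\phi<1$. We prove two inequalities, one useful for $\tau\ge1$ and the other for $\tau\le1$.

The first uses convexity in the other players' bids, as in [20]. Suppose $p_j>0$, and let opponent $j$ deviate to the constant bid $\alpha p_j$. Using $1/u\ge2/\alpha-u/\alpha^2$ and $w_j\alpha=1-p_j$, we obtain

$$\mathbb E[s_j]-w_j\mathbb E[x_j]\ \ge\ \mathbb E\left[\frac{\alpha p_j}{\alpha p_j+T-x_j}\right]-w_j\alpha p_j\ \ge\ p_j(1-\tau)+\frac{p_j\mathbb E[x_j]}{\alpha}.$$

Hence $\mathbb E[s_j]\ge p_j(1-\tau)+\mathbb E[x_j]/\alpha$. If $p_j=0$, the same inequality follows from the deviation to zero, since $w_j\ge1/\alpha$. Summing over opponents gives $1-\sigma\ge(1-\phi)(1-\tau)+\tau-\phi$, that is,

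$$\sigma\le\phi(2-\tau). \tag{10}$$

For the second inequality, sum (2) over the $m\ge1$ opponents with $p_j>0$. Their shares total at most $1-S$, so

$$\mathbb E\left[\frac{m-1+S}{T}\right]\le\frac{m-1+\phi}{\alpha}.$$

By Cauchy–Schwarz, $\sigma^2\le\mathbb E[ST]\,\mathbb E[S/T]\le\alpha\phi\,\mathbb E[S/T]$. Therefore

$$(m-1)\,\mathbb E[\alpha/T]+\sigma^2/\phi\le m-1+\phi. \tag{11}$$

If $\tau\ge1$, then (10) gives $\sigma\le\phi$. If $\tau\le1$, Jensen's inequality gives $\mathbb E[\alpha/T]\ge1$, and then (11) gives $\sigma\le\phi$. ∎

### C. Proof of Theorem 1

By (3), $\mathbb E[X]=\mathbb E[Vf(s)]\le\bar vB$. Now apply Lemma 2. ∎

### D. Proof of Lemma 3

We add one player at a time. For player 1 alone, take $\xi_1=\theta_1=1$. Suppose that $(\xi_i,\theta_i)_{i<j}$ have been constructed with a common law $\mu$.

Take independent variables $\xi\sim\mathrm{Bernoulli}(\pi_j)$ and $\theta\sim\mu$, and let $R=r_j\xi\theta\in[0,1]$. There is a law $\nu$ on $[0,1]$ such that

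$$U\sim\nu\text{ independent of }R\quad\Longrightarrow\quad1-RU\sim\nu.$$

If $R=1$ almost surely, take $U=1/2$. Otherwise, take the law of the perpetuity (cf. [21])

$$1-R_1+R_1R_2-R_1R_2R_3+\cdots,$$

where the $R_l$ are independent copies of $R$. The series converges absolutely almost surely because $\mathbb E[R]<1$. Its sum lies in $[0,1]$ because its terms alternate and do not increase in size.

Take the existing family, $\xi$, $\theta$ and $U$ mutually independent. Set

$$\theta_i'=\theta_i(1-RU)\quad(i<j),\qquad\theta_j'=\theta U,\qquad\xi_j=\xi.$$

Each $\theta_i'$ is a product of independent variables with laws $\mu$ and $\nu$, and it is independent of $\xi_i$. In particular, all $\theta_i'$ have the same law on $[0,1]$. Finally,

$$\sum_{i\le j}r_i\xi_i\theta_i'=(1-RU)+RU=1.\qquad∎$$

### E. Construction of the Signaling Schemes

Fix a finitely supported variable $Z\ge0$ with mean $M$, which will be the target total bid. Fix also a mesh $h\in(0,1/k)$. Set

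$$r_i=\frac{q_i}{q_1},\qquad\pi_i=\frac{(1-q_i)/c_i}{(1-q_1)/c_1},\qquad\bar\theta=\frac{\bar v(1-q_1)}{c_1}.$$

Both $q_i$ and $(1-q_i)/c_i=\min\{1/c_i,\,(1/c_i+\lambda)/2\}$ are nonincreasing in $c_i$. Hence Lemma 3 applies. Take its variables independent of $Z$, and round them up to $\hat\theta_i=h(\lfloor\theta_i/h\rfloor+1)$. Define

$$\ell_i=\kappa Z\xi_i\hat\theta_i,$$

where $\kappa>0$ is chosen so that $\mathbb E[\ell_1]=\bar\theta$. These variables take finitely many values. With $g(\theta)=\mathbb P(\ell_1=\theta)$, we have

$$\mathbb P(\ell_i=\theta)=\pi_ig(\theta)\quad\text{for }\theta>0.$$

It follows that $\mathbb E[\sum_iq_i\ell_i]=\bar\theta\sum_iq_i\pi_i=M$. Also $\sum_iq_i\ell_i=\kappa q_1Z\rho$, where $\rho=\sum_ir_i\xi_i\hat\theta_i$ lies in $[1,1+kh]$ and is independent of $Z$. Comparing means gives $\kappa q_1\mathbb E[\rho]=1$, so

$$(1-kh)Z\le\sum_{i\in\mathcal K}q_i\ell_i\le(1+kh)Z. \tag{12}$$

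Our schemes first select a *regime* using $V$. Given the regime, messages are drawn independently of $V$ as follows.

- In regime $L$, the subordinates receive $(\ell_i)_{i\in\mathcal K}$.
- In regime $H$, they all receive the same $\theta>0$, drawn with probability $Q(\theta)=\theta g(\theta)/\bar\theta$.
- In regime $F$, which is not always used, they all receive a special symbol.

We next describe the limiting bids. For $\theta>0$ and $y\ge0$, consider the equation

$$1-\sum_{i\in\mathcal K}\left[1-\frac{(1-q_i)u}{\theta}\right]^+=\frac yu,\qquad u>0. \tag{13}$$

Its left side is continuous and nondecreasing in $u$, negative for $u<\theta$, and positive for $u>\theta$. Hence it has a unique solution. This solution satisfies $u\ge\theta$, and it tends to $\theta$ as $y\to0$. Using it, define

$$b_i(\theta,y)=u\left[1-\frac{(1-q_i)u}{\theta}\right]^+,\qquad b_i(0,y)=0.$$

In particular, $b_i(\theta,0)=q_i\theta$.

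**Lemma 4.** *Fix $Z$ and $h$. Consider a sequence of priors with mean $\bar v$ and schemes of the above form, with $\mathbb P(L)\to1$ and $\mathbb E[V;H]\to\bar v$. Suppose that the opponents' total bid is constant on $H$ and converges to $y<\infty$, and that the subordinates play best responses. Then $x_i(\theta)\to b_i(\theta,y)$ for every $\theta$ in the support of $\ell_i$.*

*Proof.* The probability of each such message stays bounded away from zero. Best responses earn nonnegative utility, so the bids on these messages are bounded. Message $0$ occurs only in $L$, and $\mathbb E[V;L]\to0$. Hence $x_i(0)\to0$.

Fix $\theta>0$, and let $Y_i$ be the total bid of the other players in regime $H$ with message $\theta$. Bidding $b>0$ on this message contributes

$$\mathbb E[V;H]\,Q(\theta)\frac{b}{b+Y_i}-c_i\,\mathbb P(t_i=\theta)\,b+e(b)$$

to player $i$'s expected utility, where $0\le e(b)\le\mathbb E[V;L]\to0$. The ratio of the cost coefficient to the prize coefficient converges to

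$$\frac{c_i\pi_ig(\theta)}{\bar vQ(\theta)}=\frac{1-q_i}{\theta}.$$

Take any subsequence on which the bids $x_i(\theta)$ converge, say to $x_i$, and put $u=y+\sum_{i\in\mathcal K}x_i$. Equation (4) implies $u>0$. Passing to the limit in the best-response inequalities gives

$$\frac{x_i}{u}-\frac{1-q_i}{\theta}x_i\ \ge\ \frac{b}{b+u-x_i}-\frac{1-q_i}{\theta}b\qquad\text{for all }b>0.$$

The first-order condition is $x_i=u[1-(1-q_i)u/\theta]^+$. Summing over $i$ shows that $u$ solves (13). Thus every limit point equals $(b_i(\theta,y))_{i\in\mathcal K}$. ∎

For the remaining proofs, write $\delta=\delta(V)$ and $J=\{V>\bar v\}$. Since $\delta=\mathbb P(J)+\mathbb E[V;J^c]/\bar v$, we have

$$\mathbb P(J)\le\delta,\qquad\mathbb E[V;J]\ge(1-\delta)\bar v. \tag{14}$$

We will choose $Z$ and $h$ independently of the prior. To obtain a threshold $\delta_0$, it then suffices to argue along an arbitrary sequence of priors with $\delta\to0$.

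### F. Proof of Theorem 2

Choose $a>0$ with $\Phi(M)-\varepsilon<a<\Phi(M)$. Let $Z=M/a$ with probability $a$, and $Z=0$ otherwise. By (7), $a^2/M<w$. Choose $h$ so small that

$$\frac{a^2}{M(1-kh)}<w.$$

Use the regimes $H=J$ and $L=J^c$, and send nothing to the opponent. By (14), these regimes satisfy the hypotheses of Lemma 4.

For $y\ge0$, let $X_y=\sum_ib_i(\ell_i,y)$. For $y>0$, let

$$\psi(y)=\mathbb E\left[\frac{X_y}{(X_y+y)^2}\right].$$

We have $X_y=0$ on $\{Z=0\}$. Hence (12) gives

$$\lim_{y\downarrow0}\psi(y)=\mathbb E[1/X_0;\,Z>0]\le\frac{a^2}{M(1-kh)}<w. \tag{15}$$

Choose $y_0>0$ such that $\psi<w$ on $(0,y_0]$. For each prior, take an equilibrium of the game in which the opponent's bid is capped at $y_0$. One exists by Appendix A.

We claim that the opponent's bid tends to zero. Otherwise, it converges along a subsequence to some $y\in(0,y_0]$. A positive optimal bid requires $\mathbb E[X/T^2]\ge w$. On this subsequence $X/T^2$ is bounded and $\mathbb P(H)\to0$. Lemma 4 then gives $\mathbb E[X/T^2]\to\psi(y)<w$, a contradiction.

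The cap is therefore eventually slack, and by concavity the profile is an equilibrium of the original game. Lemma 4 with $y=0$ shows that $S\to1$ uniformly on $H$ and on $L\cap\{Z>0\}$. Thus $\liminf\mathbb E[S]\ge a$ and $\mathbb E[VS]\to\bar v$, which proves (8).

Finally, suppose that $k=2$ or that all costs are equal. Then $q_i=1/k$, so

$$b_i(\theta,y)=\frac{u-y}{k}\ge\frac{\theta-y}{k}\qquad\text{for }\theta>0.$$

Hence $X_y+y\ge X_0$, and the bound in (15) holds for $\psi(y)$ at every $y>0$. Equilibrium bids of the opponent never exceed $1/w$. The preceding argument therefore applies to every equilibrium, with no cap. ∎

### G. Proof of Theorem 3

Select regime $F$ with conditional probability $\delta^{1/3}$ when $V>\bar v$, and with conditional probability $\delta^{2/3}$ otherwise. If $F$ is not selected, use $H$ on $J$ and $L$ on $J^c$. Tell the opponents only whether the regime is $L$. By (14),

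$$\delta^{2/3}\le\mathbb P(F)\le2\delta^{2/3},\qquad\mathbb E[V;F]\ge\delta^{1/3}(1-\delta)\bar v,\qquad\mathbb P(H)\le\delta.$$

Moreover, $\mathbb P(L)\to1$ and $\mathbb E[V;H]\to\bar v$. Take any equilibrium for each prior.

**Step 1: the opponents abstain outside $L$.** On $F$, all messages are constant, so the total bid is a constant $T_F$. Adding (2) for subordinates 1 and 2 at the special symbol gives

$$\frac1{T_F}\le\frac{c_1+c_2}{\mathbb E[V\mid F]}\longrightarrow0.$$

Given $H$, the bids are independent of $V$. Equation (4) therefore gives

$$\mathbb E[1/T\mid H]\le\frac{c_1+c_2}{\mathbb E[V;H]},$$

which stays bounded. Since $\mathbb P(H\mid H\cup F)\le\delta^{1/3}$, it follows that $\mathbb E[1/T\mid H\cup F]\to0$.

By (2), an opponent $j$ can bid positively on $H\cup F$ only if this expectation is at least $w_j$. Hence all opponents eventually bid zero there. In particular, $S=1$ on $H$, and $\mathbb E[VS]\to\bar v$.

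**Step 2: the team supplies the target bid.** Lemma 4 now applies with $y=0$. It gives

$$X\longrightarrow\sum_{i\in\mathcal K}q_i\ell_i\quad\text{uniformly on }L. \tag{16}$$

Steps 1 and 2 hold for every choice of $Z$ and $h$.

**Step 3: the opponents respond as to a commitment.** We claim that there is $\eta\in(0,M)$ with the following property. Whenever uninformed opponents play best responses to each other and to a random bid $X\in[M-\eta,M+\eta]$, the team wins with probability at least $\Phi(M)-\varepsilon/2$.

Otherwise, take counterexamples with $\eta\to0$. Each opponent's bid is at most $1/w_j$, so the bids converge along a subsequence. Since $T$ is bounded away from zero, the conditions (2) pass to the limit. The limiting total then solves (5) with $z=M$. Hence $\mathbb E[S]\to\Phi(M)$, a contradiction.

Now take $Z=M$ and choose $h$ with $khM<\eta$. By (12) and (16), eventually $|X-M|\le\eta$ throughout $L$. Within $L$, the opponents have no further information. Therefore $\liminf\mathbb E[S]\ge\Phi(M)-\varepsilon/2$, which proves (8). Equilibria exist by Lemma 1, so Theorem 1 gives (9).

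**The converse.** Use the notation of Appendix B with $z=M$. Suppose that $m\ge2$ and $\sigma\to\phi$. Equations (10) and (11) give $\limsup\tau\le1$ and $\limsup\mathbb E[\alpha/T]\le1$. Thus

$$\mathbb E\left[\frac{(T-\alpha)^2}{\alpha T}\right]=\tau+\mathbb E[\alpha/T]-2\longrightarrow0.$$

By Cauchy–Schwarz, $\mathbb E|T-\alpha|\to0$.

Equation (2) now gives $\liminf\mathbb E[s_j]\ge p_j$ for every opponent. These expectations sum to $1-\sigma$, which converges to $\sum_jp_j$. Hence $\mathbb E[s_j]\to p_j$. Fix $j$ with $p_j>0$. By (3),

$$\mathbb E[s_j(1-s_j)]=w_j\mathbb E[s_jT]\longrightarrow p_j(1-p_j).$$

The variance of $s_j$ therefore tends to zero. In particular, the event $D=\{S>1-p_j/2\}$ has vanishing probability.

Since the unique maximizer $q$ has sum one, there is a constant $B'<B$ such that $f(s)\le B'$ outside $D$. Lemma 2 and the strict monotonicity of $\Phi$ on $[0,M]$ give $\mathbb E[X]\to M$. Consequently,

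$$(B-B')\,\mathbb E[V;D^c]\le M-\mathbb E[X]\longrightarrow0.$$

It follows that $\delta(V)\le\mathbb P(D)+\mathbb E[V;D^c]/\bar v\to0$. ∎

### H. Proof of Theorem 4

Necessity follows from Theorem 1, because the mean of a nonnegative variable is lower semicontinuous under weak convergence.

For sufficiency, first let $Z$ be finitely supported with mean $M$. Use the scheme of Appendix G. By (12) and (16), letting $\delta\to0$ and then $h\to0$ shows that the law of $Z$ is a weak limit of equilibrium laws.

Such laws are weakly dense among the laws on $[0,\infty)$ with mean at most $M$. Indeed, one can truncate and round down, and then restore the mean to $M$ by moving an arbitrarily small probability to a distant point. ∎

### I. Proof of Theorem 5

**Part 1.** The case $S=0$ is immediate, so assume $S>0$. Every active subordinate satisfies $v_i=c_iT/(1-s_i)$. The feasibility constraint becomes

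$$T\sum_{i\in\mathcal K}\frac{c_is_i}{1-s_i}=\bar vS. \tag{17}$$

By Cauchy–Schwarz,

$$S^2\le f(s)\sum_{i\in\mathcal K}\frac{c_is_i}{1-s_i}=\frac{\bar vSf(s)}{T}.$$

Hence $X=ST\le\bar vf(s)\le M$, and the last inequality is strict if $S<1$. The opponents best respond to the constant bid $X$, so $S=\Phi(X)$. The comparison with $\Phi(M)$ follows.

Equation (17) also gives $T\le\bar v/c_1$. With one opponent, (2) gives $S\le wT$, so $S\le w\bar v/c_1$.

**Part 2.** Condition on the subordinates' common message $t$, and suppose $X>0$. Let

$$\gamma=\mathbb E[V/T\mid t],\qquad d=\mathbb E[V/T^2\mid t].$$

By (2), $x_i=[\gamma-c_i]^+/d$ for $i\in\mathcal K$, and in particular $\gamma>c_1$. Set $\tilde s_i=[1-c_i/\gamma]^+$. Since $X\le T$, we have $\sum_i\tilde s_i=Xd/\gamma\le1$. Cauchy–Schwarz gives $\gamma^2\le d\,\mathbb E[V\mid t]$, so

$$X\le\mathbb E[V\mid t]\sum_{i\in\mathcal K}\frac{[\gamma-c_i]^+}{\gamma^2}=\mathbb E[V\mid t]\,f(\tilde s)\le\mathbb E[V\mid t]\,B_0.$$

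The resulting bound also holds when $X=0$. Averaging and applying Lemma 2 gives $\mathbb E[S]\le\Phi(\bar vB_0)$.

The set defining $B_0$ is compact because $k\ge2$. Thus $B_0=B$ requires $q_i=[1-c_i/\gamma]^+$ for all $i$ and some $\gamma$. Whenever $q_i>0$, this reads $c_i(1/\gamma-\lambda/2)=1/2$. All such subordinates must therefore have the same cost. ∎
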